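# Agnostically Learning Smooth Additive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai showed that a generalized additive model with a monotonic link can be learned efficiently when the model is exactly correct. He asked whether, on an arbitrary distribution, one can do as well as the best *calibrated* model. We show that the answer depends on the link, and for smooth links we determine it.

If there is no point at which all derivatives of the link vanish, one can match the squared error of the best model, calibrated or not, to within $\epsilon$. This takes polynomial time and $\tilde O(1/\epsilon^2)$ examples, on every distribution. If there is such a point, even matching the calibrated models is as hard as learning sparse noisy parities. For monotonic links with slope bounded away from zero, the transition occurs at two derivatives, and the link need not be known. Over all monotonic Lipschitz links, the answer to Kalai's question is negative.

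Earlier guarantees of this kind use polynomials whose degree grows as $\epsilon\to0$. We show that a fixed degree suffices if the polynomial may depend on the learner's own prediction. The same condition characterizes the functions that correlation boosting can compete with.

## 1 Introduction

A medical risk score adds up contributions from several factors and converts the total into a probability. This is a *generalized additive model*,
$$g(x)=u(z(x)),\qquad z(x)=\sum_{i=1}^n v_i(x_i),$$
with *link* $u$ and *index* $z$. Kalai [16] gave the first efficient learning guarantee for such models. It applies when $u$ is monotonic and Lipschitz, the $v_i$ have bounded total variation, and $E[y|x]=g(x)$ exactly.

The last assumption is rarely true. Without it, one would like a hypothesis whose error $\mathrm{err}(h)=E[(y-h(x))^2]$ is within $\epsilon$ of that of the best model. This is *agnostic* learning. The error is not convex in the index, and even for the logistic link it can have exponentially many local minima [1]. Kalai considered this goal difficult and proposed a weaker one, namely to compete only with models that are *calibrated*, meaning $E[y|g(x)]=g(x)$.

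We show that for smooth links the two goals are attainable in exactly the same cases. Scale the index so that the link is defined on $[-1,1]$. Let $\mathrm{opt}_{u,V}$ be the infimum of $\mathrm{err}(u\circ z)$ over indices of total variation at most $V$ that lie in $[-1,1]$ almost surely. A point is *flat* if $u',u'',\dots$ all vanish there. *Hard* means impossible in polynomial time unless sparse noisy parities are easy, and unconditionally impossible with polynomially bounded statistical queries (Section 3).

**Theorem 1.** *Let $u:[-1,1]\to(0,1)$ be nonconstant and infinitely differentiable.*

1. *If $u$ has no flat point, there are a constant $k$ and an algorithm with the following guarantee. For every distribution on $\mathbb R^n\times[0,1]$, given $2T$ examples, it runs in time $(nT)^{O(k)}$ and with probability $1-\delta$ outputs $h$ with*
$$\mathrm{err}(h)\le \mathrm{opt}_{u,V}+O\!\left((1+2V)^k\sqrt{\frac{\log(nT/\delta)}{T}}\right).$$
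*The constants depend only on $u$.*
2. *If $u$ has a flat point, then competing with the calibrated models is hard, even for $V=4$.*

Part 1 covers every nonconstant analytic link, monotonic or not. The rate $T^{-1/2}$ is that of $\ell_1$-constrained *linear* regression in high dimension [22]. The next theorem says how much smoothness is needed and answers Kalai's question as posed.

**Theorem 2.**

1. *Part 1 of Theorem 1 holds for every $C^2$ link with nonvanishing derivative. A single algorithm, with $k=O(1+M/a^2)$, competes with the best of all links satisfying $|u'|\ge a$ and $|u'''|\le M$.*
2. *Let $u:[-1,1]\to(0,1)$ be Lipschitz. If its second differences at step $\sigma$ are not uniformly $O(\sigma^2\log(1/\sigma))$, then competing with the calibrated models is hard.*
3. *Competing to within $\epsilon$ with all calibrated models having a monotonic $L$-Lipschitz link and $LV\le1$ is as hard as learning a noisy parity of $\Omega(1/\sqrt\epsilon)$ bits.*

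For example, the increasing link $\frac12+\frac18(z+\max(z,0)^s)$ is easy for $s>2$ and hard for $1\le s<2$. The method also improves the known bounds for a single neuron with Euclidean weights.

**Theorem 3.** *Consider any distribution with $\|x\|_2\le1$ and $y\in[0,1]$. Each class below is agnostically learnable from $T$ examples in time $n\cdot T^{O(1)}$, with an absolute exponent.*

1. *$u(w\cdot x)$ with $\|w\|_2\le1$, for any link in part 1 of Theorem 1 or 2, with $T=\tilde O(1/\epsilon^2)$.*
2. *$1/(1+e^{-w\cdot x})$ with $\|w\|_2\le W$ and $W\ge2$, with $T=2^{O(W\log^2W)}\tilde O(1/\epsilon^2)$.*
3. *$\max(w\cdot x,0)$ with $\|w\|_2\le1$, with $T=2^{O(1/\sqrt\epsilon)}$.*

*Factors of $\log(1/\delta)$ are omitted.*

| Model | Polynomial regression [17, 21, 8] | This paper |
|---|---|---|
| Logistic link, additive index | $n^{O(\log(1/\epsilon))}$ | $\mathrm{poly}(n,1/\epsilon)$ |
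| Unknown link as in Theorem 2.1 | $n^{O(\epsilon^{-1/3})}$ | $\mathrm{poly}(n,1/\epsilon)$ |
| Logistic link, Euclidean norm $W$ | $n\,(W/\epsilon)^{O(W)}$ | $n\,2^{\tilde O(W)}\mathrm{poly}(1/\epsilon)$ |
| ReLU, Euclidean norm 1 | $n\,2^{O(1/\epsilon)}$ | $n\,2^{O(1/\sqrt\epsilon)}$ |

**Fig. 1.** Time to reach squared error $\mathrm{opt}+\epsilon$ on an arbitrary distribution. The first two rows take Boolean features and constant $V$.

Our hypotheses are not themselves additive models. Also, $k$ depends on the link, and hence on the range of the index before scaling. The proof of Theorem 2.3 shows that some dependence on the link is necessary.

### 1.1 Agnostic boosting

To compete with $u(z)$ by polynomial regression, one approximates $u$ to within $\epsilon$ everywhere. Now suppose instead that we only consider the examples on which our prediction is $p$. Where $u(z)$ is far from $p$, the model pays $(u(z)-p)^2$ for disagreeing with us, and we can afford an approximation error of that order.

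So the approximation needs to be accurate only near the points where $u(z)=p$. If the link has no flat point, a polynomial of fixed degree achieves this. Each $p$ requires a different polynomial. A learner whose errors are uncorrelated with low-degree polynomials at every level of its prediction can use all of them.

## 2 Related work

When the model is correct, regression graphs [16] and the Isotron [18] learn monotonic Lipschitz links efficiently. For arbitrary labels, Gollakota et al. [10] obtain error $O(\mathrm{opt})+\epsilon$ for bi-Lipschitz links and $O(\sqrt{\mathrm{opt}})+\epsilon$ for monotonic Lipschitz links. Wang et al. [24] obtain a constant factor on Gaussian inputs. Hu, Tian and Yang [15] compete with all monotonic links, but in the convex loss matched to each link rather than in squared error.

To our knowledge, previous distribution-free bounds of $\mathrm{opt}+\epsilon$ come from exhaustive search or from polynomial approximation of the link [17, 21, 8]. Known lower bounds for sigmoids [7, 4] let the range of the index grow, so they are consistent with our results.

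The learner we use is assembled from known parts. Errors that are uncorrelated at each level of the prediction are the subject of multicalibration [14]. Gopalan et al. [11] connected it with regression graphs and showed that it minimizes convex losses. Comparators that depend on the prediction appear in [12, 6]. Section 4 follows Foster's forecaster [5], its use with exponential weights [13], threshold tests [20], and defensive forecasting [23]. Hiding a parity in a function of a sum is also standard [17, 8].

What is new here is the approximation condition (1), the fact that it holds at fixed degree for nonconvex problems, and the matching hardness for calibrated models.

## 3 Definitions

Examples $(x,y)$ are drawn independently from an arbitrary distribution with $y\in[0,1]$. Hypotheses take values in $[0,1]$. Running times count arithmetic operations and include the time to evaluate the hypothesis.

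A *stump* is a function $I(x_i\ge\theta)$ or $I(x_i>\theta)$. A *$k$-conjunction* is a product of at most $k$ stumps. The total variation of an index is the sum of the total variations of the $v_i$.

As in [16, Lemma 4], an index of total variation $V$ is a constant plus a signed mixture of stumps of total weight at most $V$. To see this, split each $v_i$ into monotonic parts and integrate over their level sets. If $|z|\le1$ somewhere, the constant has size at most $1+V$. Hence, for $j\le k$, the power $z^j$ is a signed mixture of $k$-conjunctions of total weight at most $(1+2V)^k$.

Let $\|P\|$ be the sum of the absolute values of the coefficients of a polynomial $P$. If $P$ has degree $k$ and $|P|\le 2$ on $[-1,1]$, expanding in Chebyshev polynomials gives $\|P\|=2^{O(k)}$.

**Definition 1.** *Polynomials $(P_p)_{p\in[0,1]}$ of degree at most $k$ are a* $(k,B,\eta)$-contact family *for $u$ if*
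$$2(y-p)\big(u(z)-P_p(z)\big)\le (u(z)-p)^2+\eta \tag{1}$$
*for all $y,p\in[0,1]$ and $z\in[-1,1]$, and $\|P_0\|+\sum_i\|P_{p_{i+1}}-P_{p_i}\|\le B$ for every increasing sequence $(p_i)$.*

Note that $|u-P_p|\le\frac12(u-p)^2$ implies (1) with $\eta=0$.

The $k$th difference of $u$ is $\Delta_\sigma^ku(z)=\sum_{j=0}^k(-1)^{k-j}\binom kj u(z+j\sigma)$. We write $\mathrm{osc}(u,I)=\max_Iu-\min_Iu$.

In the *noisy parity* problem, $x\in\{0,1\}^n$ is uniform and $S$ is an unknown set of size $k$. The label is $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, flipped with probability $1/4$, and the goal is to find $S$. The *sparse parity assumption* says that there is no $C$ such that, for every fixed $k$, this can be done in time $O(n^C)$, even nonuniformly.

We call a learning problem *hard* if both of the following hold.

- Under this assumption, it has no algorithm running in time polynomial in $n$ and $1/\epsilon$.
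- Unconditionally, it has no statistical query algorithm [19] using polynomially many queries of inverse polynomial tolerance.

## 4 Learning with uncorrelated errors

The learner passes once through examples $(x_1,y_1),\dots,(x_T,y_T)$. Before seeing $y_t$, it chooses a distribution $\pi_t$ on the grid $\{0,1/T,\dots,1\}$. The *bias* of a test $c(x,p)$ is
$$\mathrm{bias}(c)=\frac1T\sum_{t=1}^T r_t(c),\qquad r_t(c)=E_{p\sim\pi_t}[(y_t-p)\,c(x_t,p)].$$

**Lemma 1.** *For any function $c$ on the grid with $|c|\le M$, one can find $\pi$ such that $E_{p\sim\pi}[(y-p)c(p)]\le M/T$ for all $y\in[0,1]$.*

*Proof.* If $c(0)\le0$, take $p=0$. If $c(1)\ge0$, take $p=1$. Otherwise there are adjacent grid points with $c(p_0)>0\ge c(p_1)$. Mix them so that $E[c(p)]=0$. Then $E[(y-p)c(p)]=E[(p_0-p)c(p)]\le M/T$. □

The algorithm, with parameter $k\ge1$, is as follows.

1. Draw $T$ preliminary examples. A stump $I(x_i\ge\theta)$ is *allowed* if $\theta=\infty$ or $\theta$ is a value of feature $i$ in this sample.
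2. Let $\mathcal C$ consist of the tests $\pm I(p\ge\theta)A(x)$, where $\theta$ is a grid point and $A$ is a $k$-conjunction of allowed stumps.
3. In round $t$, let $c_t$ be the weighted average of the tests, with weights proportional to $\exp(\nu\sum_{s<t}r_s(c))$ and $\nu=\sqrt{2\ln|\mathcal C|/T}$. Obtain $\pi_t$ by applying Lemma 1 to $c_t(x_t,\cdot)$.
4. Let $h_t(x)$ be the mean of the distribution that Lemma 1 gives for $c_t(x,\cdot)$. Output $h=\frac1T\sum_th_t$.

Since $|\mathcal C|\le2(T+1)(nT+2)^k$, the time is $(nT)^{O(k)}$. The algorithm does not use the link.

**Lemma 2.** *With probability $1-\delta/2$, every grid point $\theta$ and every $k$-conjunction $A$ satisfy*
$$|\mathrm{bias}(I(p\ge\theta)A(x))|=O\big(k\sqrt{\log(nT/\delta)/T}\big).$$

*Proof.* For gains in $[-1,1]$, exponential weights has regret at most $\sqrt{2T\ln|\mathcal C|}$ [2, Theorem 2.2]. By Lemma 1, $r_t(c_t)\le1/T$. Since $\mathcal C$ is closed under negation, every $c\in\mathcal C$ has
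$$|\mathrm{bias}(c)|\le 1/T+\sqrt{2\ln|\mathcal C|/T}.$$

Let $\beta=\sqrt{\ln(8n/\delta)/(2T)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-\delta/2$ every stump has frequency within $\beta$ of its probability in both samples. Each stump agrees on the preliminary sample with an allowed stump of the same feature. The two are nested, so they differ on at most a $4\beta$ fraction of the training examples. Replacing the stumps of $A$ by allowed ones therefore changes the bias by at most $4k\beta$. □

## 5 Smooth links

Lemmas 3 and 4 show that contact families exist with $\eta=0$. Lemma 5 shows that a contact family turns small bias into small error.

### 5.1 Existence of contact polynomials

Call $u$ *$(m,s,a)$-steep* if $[-1,1]$ is a union of $m$ closed intervals on each of which $u$ is monotonic and $|u(z)-u(z')|\ge a|z-z'|^s$. Here $a>0$. A link with $|u'|\ge a$ is $(1,1,a)$-steep.

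**Lemma 3.** *An infinitely differentiable link with no flat point is $(m,s,a)$-steep for some $m,s,a$.*

*Proof.* By compactness, there are $s$, $a_0>0$ and $\rho\in(0,1]$ such that on each interval $I$ of length $\ell\le\rho$, some derivative of order $1\le j\le s$ satisfies $|u^{(j)}|\ge a_0$ throughout. By Rolle's theorem, $u'$ has fewer than $s$ zeros in $I$. So $u$ has finitely many monotonic pieces.

The $j$th difference across $I$, with step $\ell/j$, has size at least $a_0(\ell/j)^j$ and at most $2^j\mathrm{osc}(u,I)$. Thus $\mathrm{osc}(u,I)\ge a_0(\ell/2s)^s$. The same bound holds for longer intervals with a smaller constant. Within a monotonic piece, the oscillation on an interval is the difference of its end values. □

**Lemma 4.** *Let $u$ be $(m,s,a)$-steep and $N=2ms$ times continuously differentiable. Let $P$ be a polynomial with $|u^{(N)}-P^{(N)}|\le a^2/4$ on $[-1,1]$. Then $u$ has a $(k,B,0)$-contact family with $k=\max(\deg P,N-1)$ and $B<\infty$.*

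Such a $P$ always exists, by Weierstrass's theorem applied to $u^{(N)}$.

*Proof.* For each piece $i$, let $t_i(p)$ be the point of that piece where $u$ is closest to $p$. This point moves monotonically with $p$. For $z$ in piece $i$,
$$|u(z)-p|\ge|u(z)-u(t_i(p))|\ge a|z-t_i(p)|^s.$$
List each $t_i(p)$ exactly $2s$ times to obtain nodes $\tau_1,\dots,\tau_N$. Every $z$ lies in some piece, and each factor from another piece is at most 2. Hence
$$\prod_{j=1}^N|z-\tau_j|\le 2^Na^{-2}(u(z)-p)^2. \tag{2}$$

Let $r=u-P$, and let $H_p$ be its Hermite interpolant at these nodes. In Newton's form,
$$H_p(z)=\sum_{j=1}^{N}r[\tau_1,\dots,\tau_j]\prod_{i<j}(z-\tau_i),$$
$$r(z)-H_p(z)=r[\tau_1,\dots,\tau_N,z]\prod_{j=1}^N(z-\tau_j).$$
By the Hermite–Genocchi formula, a divided difference of order $j$ equals $1/j!$ times the average of $r^{(j)}$ at a uniformly random convex combination of its nodes. This holds for repeated nodes as well.

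Set $P_p=P+H_p$. By (2), and since $2^N/N!\le2$,
$$|u(z)-P_p(z)|\le\frac{a^2}{4\,N!}\cdot\frac{2^N}{a^2}(u(z)-p)^2\le\tfrac12(u(z)-p)^2.$$
This gives (1).

The divided differences in $H_p$ have order below $N$, so the same formula shows that they are bounded Lipschitz functions of the nodes. The coefficients of $H_p$ are then Lipschitz in the nodes too. Each node is monotonic in $p$, so $p\mapsto P_p$ has bounded variation. □

### 5.2 The implications for $\mathrm{err}(h)$

**Lemma 5.** *Fix a model $g=u\circ z$ whose link has a $(k,B,\eta)$-contact family. Except with probability $\delta/2$, the following implication holds. If $|\mathrm{bias}(I(p\ge\theta)z(x)^j)|\le\alpha$ for all grid points $\theta$ and all $0\le j\le k$, then*
$$\mathrm{err}(h)\le\mathrm{err}(g)+\eta+2(B+1)\alpha+O\big(\sqrt{\log(4/\delta)/T}\big).$$

*Proof.* Expanding the square and applying (1),
$$\begin{aligned}(y-p)^2-(y-g)^2&=2(y-p)(g-p)-(g-p)^2\\&\le 2(y-p)\big(P_p(z)-p\big)+\eta.\end{aligned} \tag{3}$$
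Let $Q_0=P_0$, and let $Q_\theta=P_\theta-P_{\theta-1/T}-1/T$ for the other grid points. For $p$ on the grid,
$$P_p(z)-p=\sum_\theta I(p\ge\theta)Q_\theta(z),\qquad \sum_\theta\|Q_\theta\|\le B+1.$$
Average (3) over $p\sim\pi_t$ and over $t$. By convexity of the square,
$$\frac1T\sum_t(y_t-h_t(x_t))^2\le\frac1T\sum_t(y_t-g(x_t))^2+2(B+1)\alpha+\eta.$$

The function $h_t$ is determined before example $t$ is drawn. By the Azuma–Hoeffding inequality, except with probability $\delta/2$, the two averages are within $O(\sqrt{\log(4/\delta)/T})$ of $\frac1T\sum_t\mathrm{err}(h_t)$ and $\mathrm{err}(g)$ respectively. Finally, $\mathrm{err}(h)\le\frac1T\sum_t\mathrm{err}(h_t)$ by convexity. □

*Proof (of Theorems 1.1 and 2.1).* Fix a model whose error is within $1/\sqrt T$ of the infimum. By Lemmas 3 and 4, its link has a $(k,B,0)$-contact family. Expanding $z^j$ into conjunctions, Lemma 2 gives
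$$\alpha=O\big(k(1+2V)^k\sqrt{\log(nT/\delta)/T}\big).$$
Now apply Lemma 5.

For an unknown link we need $k$ and $B$ to be uniform over the class. Here $N=2$. Jackson's theorem says that an $M$-Lipschitz function on $[-1,1]$ is within $O(M/d)$ of a polynomial of degree $d$ [3]. Applied to $u''$, it gives $P$ of degree $O(1+M/a^2)$.

Choose the constants of integration so that $r(0)=r'(0)=0$. Since $a\le1/2$, we have $|r|,|r'|,|r''|\le1$ and $|P|\le2$. The polynomial $H_p$ is the tangent line to $r$ at $t_1(p)$, so its coefficients have size and variation $O(1)$. Thus $B=2^{O(k)}$. □

### 5.3 Euclidean weights

For $z=w\cdot x$ with $\|w\|_2,\|x\|_2\le1$, we replace exponential weights by a kernel. Arrange the grid in a binary tree of intervals with $\ell=O(\log T)$ levels. Let $\psi(p)$ be the indicator vector of the intervals containing $p$, and set
$$\Phi(x,p)=\psi(p)\otimes(1,x,x^{\otimes2},\dots,x^{\otimes k}).$$
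Then $\|\Phi\|_2^2\le K$, where $K=(k+1)\ell$. Inner products between such vectors are computed directly from $x\cdot x'$, $p$ and $p'$.

Let $F_t=\sum_{s\le t}E_{p\sim\pi_s}[(y_s-p)\Phi(x_s,p)]$. Run the algorithm with $c_t(x,p)=\langle F_{t-1},\Phi(x,p)\rangle$. Since $|c_t|\le TK$, Lemma 1 gives
$$\|F_t\|_2^2\le\|F_{t-1}\|_2^2+2K+K.$$
So $\|F_T\|_2\le\sqrt{3KT}$.

The set $\{p\ge\theta\}$ is a disjoint union of at most $\ell$ tree intervals. Hence $I(p\ge\theta)(w\cdot x)^j$ is the inner product of $\Phi$ with a vector of norm at most $\sqrt\ell$. Lemma 5 therefore applies with $\alpha=\ell\sqrt{3(k+1)/T}$.

*Proof (of Theorem 3).* Part 1 follows from Lemmas 3 and 4. For part 2, Appendix A gives a contact family with $k=O(W\log^2W)$, $B=2^{O(k)}$ and $\eta=0$. For part 3, Appendix B gives one with $k=O(1/\sqrt\epsilon)$, $B=2^{O(k)}$ and $\eta\le\epsilon/2$. □

## 6 Flat and rough links

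We now show that calibration does not help with the remaining links.

### 6.1 A calibrated parity

We give a hard instance small weight $\lambda$, and repair calibration on the remaining examples. The repair changes their label probabilities by $O(\lambda)$. The learner can therefore gain only $O(\lambda^2)$ there, while it loses order $\lambda$ on the hard instance.

**Lemma 6.** *Let $b>0$, let $p,g_0,\dots,g_k\in[b,1-b]$, and let $J$ be binomial$(k,1/2)$. Suppose*
$$0<\gamma\le b\,\big|E[(-1)^Jg_J]\big|-E[(g_J-p)^2].$$
*For each set $S$ of size $k$ there is a distribution $\mathcal D_S$ on features $(x_0,x_1,\dots,x_n)$ and labels in $\{0,1\}$ with the following properties.*

1. *The sum $j(x)=x_0+\sum_{i\in S}x_i$ lies in $\{0,\dots,k\}$, and $E[y\mid j(x)]=g_{j(x)}$.*
2. *Examples from $\mathcal D_S$ can be generated from noisy parity examples without knowing $S$.*
3. *If $\mathrm{err}(h)\le\mathrm{err}(g_{j(\cdot)})+\gamma^2/32$, then $|\hat h(S)|\ge\gamma$, where $\hat h(S)=E[h(0,x)\chi_S(x)]$ for uniform $x\in\{0,1\}^n$.*

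*Proof.* Let $\lambda=\gamma/8$, and let $c=\pm b/2$ have the sign of $E[(-1)^Jg_J]$. The distribution has two parts.

- With probability $\lambda$, set $x_0=0$, draw the other features uniformly from $\{0,1\}$, and give $y$ mean $p+c\chi_S(x)$.
- Otherwise, draw $x_0=J$, set the other features to 0, and give $y$ mean
$$g_J-\frac\lambda{1-\lambda}\big(p+c(-1)^J-g_J\big).$$

These means lie in $[0,1]$, because $\lambda/(1-\lambda)\le2\lambda\le b$. In both parts $j(x)$ is binomial, so averaging the two means gives property 1.

For property 2, convert a noisy parity label $y'\in\{\pm1\}$ into a bit with mean $p+2cy'$. This produces the first part. The second part does not depend on $S$.

On the first part, any function $f$ satisfies
$$E[(y-f)^2]-E[(y-p)^2]=E[(f-p)^2]-2c\,E[f\chi_S].$$
This is at most $-\gamma$ for $f=g_{j(\cdot)}$, and at least $-b|\hat h(S)|$ for $f=h$. On the second part, no function improves on $g_{j(\cdot)}$ by more than $(\lambda/(1-\lambda))^2$. Therefore
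$$\mathrm{err}(h)-\mathrm{err}(g_{j(\cdot)})\ge\lambda\big(\gamma-b|\hat h(S)|-2\lambda\big).$$
If the left side is at most $\gamma^2/32=\lambda\gamma/4$, then $b|\hat h(S)|\ge\gamma/2$. Since $b\le1/2$, property 3 follows. □

Given such an $h$, the Goldreich–Levin algorithm [9] lists all parities whose coefficient has size at least $\gamma$, using $\mathrm{poly}(n,1/\gamma)$ time and evaluations of $h$. Fresh examples then identify $S$. For fixed $k$, the simulation needs the constants only to $O(\log n)$ bits, which can be supplied as advice.

For statistical queries, answer each query $\phi(x,y)\in[-1,1]$ as if the label on the first part had mean $p$. This answer does not depend on $S$. It is wrong by
$$\lambda c\,E\big[\chi_S\cdot(\phi(x,1)-\phi(x,0))\big],$$
which by Parseval's identity exceeds the tolerance $\tau$ for at most $1/\tau^2$ sets $S$. The resulting hypothesis has at most $1/\gamma^2$ coefficients of size $\gamma$. So, for each setting of the learner's coins, $q$ queries succeed for at most $q/\tau^2+1/\gamma^2$ of the $\binom nk$ sets.

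Consequently, *competing with the calibrated members of a class is hard if, for every $k$, the class contains the functions $g_{j(\cdot)}$ of Lemma 6 for some $\gamma>0$ independent of $n$.*

### 6.2 The implications for the link

**Lemma 7.** *Let $u:[-1,1]\to(0,1)$ be continuous. Either competing with the calibrated models is hard for $V=4$, or there are $k\ge3$ and $C$ such that*
$$|\Delta^k_\sigma u(z)|\le C\,\mathrm{osc}(u,[z,z+k\sigma])^2 \tag{4}$$
*whenever $-1\le z<z+k\sigma\le1$.*

*Proof.* Choose $b>0$ so that $u$ takes values in $[b,1-b]$. If (4) holds for one $k$, it holds for all larger $k$ with a larger $C$. So suppose that for every $k$ it fails with $C=2^k/b$, at some $z$ and $\sigma$.

Take $g_j=u(z+j\sigma)$ and $p=g_0$. Then $|E[(-1)^Jg_J]|=2^{-k}|\Delta_\sigma^ku(z)|$, so Lemma 6 applies with some $\gamma>0$. The index $z+\sigma j(x)$ lies in $[-1,1]$ under $\mathcal D_S$. Holding each $v_i$ constant outside the range of its feature, the total variation is $2k\sigma\le4$. The model is calibrated by property 1. □

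We use two classical facts about a continuous function $f$ on an interval [3, Chapters 2 and 6]. Let $\omega_k(t)$ be the supremum of $|\Delta^k_\sigma f|$ over all differences in the interval with step $\sigma\le t$.

- *Whitney's theorem.* Some polynomial of degree less than $k$ is uniformly within $C_k\sup_t\omega_k(t)$ of $f$.
- *Marchaud's inequality.* On $[-1,1]$, for $k\ge3$,
$$\omega_2(t)\le C_kt^2\Big(\|f\|_\infty+\int_t^2\omega_k(\sigma)\,\sigma^{-3}d\sigma\Big).$$

*Proof (of Theorem 1.2).* There is a flat point $z_0$ such that $u$ is not constant on any neighborhood of it. Otherwise the flat points would form a nonempty open and closed set, and $u$ would be constant. Let
$$I_\rho=[z_0-\rho,z_0+\rho]\cap[-1,1],\qquad M(\rho)=\max_{I_\rho}|u-u(z_0)|>0.$$

Suppose (4) holds. By Whitney's theorem, $u-u(z_0)$ is within $C'M(\rho)^2$ on $I_\rho$ of a polynomial $Q$ of degree less than $k$. The interval $I_{\rho/2}$ has at least half the length of $I_\rho$. So $\max_{I_\rho}|Q|\le A\max_{I_{\rho/2}}|Q|$, with $A$ depending only on $k$. Hence
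$$M(\rho)\le A\,M(\rho/2)+(A+1)C'M(\rho)^2.$$
For small $\rho$ this gives $M(\rho/2)\ge M(\rho)/(2A)$. Thus $M(\rho)$ decays no faster than a fixed power of $\rho$. By Taylor's theorem, this contradicts flatness. Lemma 7 completes the proof. □

*Proof (of Theorem 2.2).* If $u$ is Lipschitz and (4) holds, then $\omega_k(t)=O(t^2)$. Marchaud's inequality gives $\omega_2(t)=O(t^2\log(1/t))$, contrary to the hypothesis. Apply Lemma 7. □

*Proof (of Theorem 2.3).* For $k\ge2$, take $p=1/2$, $b=1/4$ and
$$g_j=\frac12+\frac1{8k}\Big(j-\frac k2+\frac{(-1)^j}4\Big).$$
This sequence is strictly increasing, with steps at most $3/(16k)$. So $g_j=u(j/k)$ for an increasing link with $L\le3/16$, and the index $j(x)/k$ has $V=2$. Also,
$$E[(-1)^Jg_J]=\frac1{32k},\qquad E[(g_J-p)^2]=\frac{k/4+1/16}{64k^2}\le\frac1{192k}.$$
Lemma 6 applies with $\gamma=1/(384k)$, and the accuracy it requires is $\epsilon=\Theta(1/k^2)$. □

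Here $k$ may grow with $n$. So a polynomial-time algorithm for Kalai's problem would learn noisy parities of any size. For fixed $k$, the link can also be taken smooth with positive derivative. Thus the exponent in Theorem 1.1 cannot be independent of $u$.

The exponent $1/\sqrt\epsilon$ is the right one for Boolean features when $E[y|z]=u(z)$ and $LV\le1$. Jackson's theorem gives a polynomial $P$ of degree $O(1/\sqrt\epsilon)$ within $\sqrt\epsilon$ of $u$, and
$$\mathrm{err}(P\circ z)=\mathrm{err}(u\circ z)+E[(P(z)-u(z))^2].$$
So polynomial regression succeeds in time $n^{O(1/\sqrt\epsilon)}$.

Finally, Theorem 1.1 does not extend to two indices.

**Corollary 1.** *Competing with the calibrated averages of two logistic models, with both indices in $[-1,1]$, is hard.*

*Proof.* Let $u$ be the logistic function. Since $u'$ is not a polynomial, for each $k$ it has a nonzero $k$th difference along some progression $z_0,\dots,z_k$ in $(-1,1)$. Let
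$$g_j=\tfrac12\big(u(z_j+t)+u(-z_j)\big)=\tfrac12+\tfrac t2u'(z_j)+O(t^2).$$
Then $|E[(-1)^Jg_J]|=\Omega(t)$, while $E[(g_J-\frac12)^2]=O(t^2)$. Lemma 6 applies with $p=1/2$ for small $t>0$. □

## 7 Correlation boosting

Condition (1) also describes what a regression graph can achieve. Such a graph partitions the domain into leaves and predicts the mean label in each. Call it *stuck* for a class $\mathcal H$ if no member of $\mathcal H$ is correlated with $y$ on any leaf. At such a graph, correlation boosting [16] has no weak hypothesis left to use.

Globus-Harris et al. [6] describe the power of these predictors by weak learning conditions. The following dual form is a pointwise condition on the function alone.

**Theorem 4.** *Let $\mathcal X$ be finite, let $\mathcal H$ be a linear space of functions on $\mathcal X$ containing the constants, and let $g:\mathcal X\to[0,1]$. The following are equivalent.*

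1. *On every distribution, every graph $R$ that is stuck for $\mathcal H$ has $\mathrm{err}(R)\le\mathrm{err}(g)$.*
2. *For every $p\in[0,1]$ there is $P\in\mathcal H$ such that $2(y-p)(g(x)-P(x))\le(g(x)-p)^2$ for all $x$ and all $y\in[0,1]$.*

*Proof.* Assume 2. On a leaf with mean $p$, inequality (3) bounds the excess error of $R$ by the conditional mean of $2(y-p)(P-p)$. This is zero because $R$ is stuck. Summing over the leaves gives 1.

Suppose 2 fails at $p$. The constraints are affine in $y$, so those with $y\in\{0,1\}$ are already infeasible. Farkas's lemma gives a distribution on $\mathcal X\times\{0,1\}$ with
$$E[(y-p)P(x)]=0\ \text{ for all }P\in\mathcal H,\qquad E\big[2(y-p)g-(g-p)^2\big]>0.$$
Taking $P=1$ shows that $E[y]=p$. So the graph with a single leaf is stuck. By the identity in (3), its error exceeds that of $g$. □

The direction from 2 to 1 does not need a finite domain. Together with Lemma 4, it shows that a regression graph which no $k$-conjunction split can improve is at least as accurate as every additive model with the given link.

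## 8 Conclusions

For a smooth link with no flat point, one can efficiently match the best generalized additive model on any distribution, as in linear regression. For every other nonconstant smooth link into $(0,1)$, it is hard to match even the calibrated models.

For links of finite smoothness a gap remains. With slope bounded away from zero, a continuous second derivative is sufficient, and second differences of size $O(\sigma^2\log(1/\sigma))$ are necessary. We do not know what happens when the second derivative is bounded but has a large jump. We also do not know the best exponent of $n$ for a given link, or which functions of several indices admit efficient agnostic learning.

## A The logistic link

We work with $u(z)=1/(1+e^{-z})$ on $[-W,W]$, and measure coefficients in the variable $z/W$. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and let $\kappa=1/(100W)$.

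**A relative approximation.** We first find $P$ of degree $O(W\log^2W)$ such that $r=u-P$ satisfies
$$|r'|\le\kappa u',\qquad|r''|\le\kappa u'. \tag{5}$$
The product formula for the hyperbolic cosine gives
$$u'(z)=\frac14\prod_{j\ge0}(1+z^2/a_j^2)^{-2},\qquad a_j=(2j+1)\pi.$$

For $a_j\le2W$ and even $d$, define a real polynomial $R_j$ by
$$R_j(z)(1+z^2/a_j^2)=1-\frac{\mathsf T_d(z/W)}{\mathsf T_d(\mathrm i a_j/W)}.$$
The denominator has size at least $\frac12(1+a_j/W)^d$, and $|\mathsf T_d'|\le d^2$ on $[-1,1]$. So, for any constant $C$, some $d=O((W/a_j)\log W)$ makes the last fraction and its derivative at most $W^{-C}$. These degrees sum to $O(W\log^2W)$.

The remaining product $G(z)=\prod_{a_j>2W}(1+z^2/a_j^2)^{-1}$ is analytic on $|z|\le3W/2$, with modulus between $e^{-O(W)}$ and $e^{O(W)}$. So a Taylor polynomial $\tilde G$ of degree $O(W)$ makes $\tilde G/G-1$ and its derivative at most $W^{-C}$ on $[-W,W]$.

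Define $P$ by $P(0)=1/2$ and $P'=\frac14\tilde G^2\prod_jR_j^2$. For large enough $C$, we have $P'=u'(1+\rho)$ with $|\rho|,|\rho'|\le\kappa/2$. Since $|u''|\le u'$, this proves (5).

**The family.** Let $p=u(t)$, $v=p(1-p)$ and $D=(u(z)-p)^2/v$. Condition (1) with $\eta=0$ says
$$-\frac{(u-p)^2}{2(1-p)}\le P_p-u\le\frac{(u-p)^2}{2p}. \tag{6}$$
Equivalently, $P_p-u$ must be within $D/4$ of $(1-2p)D/4$. Take
$$P_p(z)=P(z)+r(t)+r'(t)(z-t)+\frac{1-2p}{4v}\big(P(z)-P(t)\big)^2.$$
By (5), the last term is within $\kappa D$ of $(1-2p)D/4$. It remains to bound $Z=|r(z)-r(t)-r'(t)(z-t)|$. Within distance 1 of $t$, we have $v/3\le u'\le3v$.

- If $|z-t|\le1$, then $D\ge v(z-t)^2/9$, and $Z\le\frac32\kappa v(z-t)^2\le14\kappa D$.
- If $|z-t|>1$, then $D\ge|u-p|/3\ge v/9$, and $Z\le\kappa|u-p|+2W\kappa v\le(3+18W)\kappa D$.

In both cases $Z+\kappa D\le D/4$, as required.

For $p$ outside the range of $u$, use the polynomial at the nearest end of the range. The interval in (6) only widens as $p$ moves away from that range. Finally, $|P|\le2$ and $1/v=e^{O(W)}$, so the coefficients of $P_{u(t)}$ and their derivatives in $t$ are $2^{O(k)}$. Hence $B=2^{O(k)}$. □

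## B The ReLU

Let $u(z)=\max(z,0)$ and let $d$ be odd. Let $\xi\in[-1,1]$ have the symmetric density proportional to $(\mathsf T_d(\xi)/\xi)^4$. We have $|\mathsf T_d(\xi)/\xi|\le\min(d,1/|\xi|)$, and this ratio is $\Omega(d)$ for $|\xi|\le1/(2d)$. Hence $v=E[\xi^2]=O(1/d^2)$.

On $[-1,1]$, the function $P(z)=E[\max(z-\xi,0)]$ is a polynomial of degree less than $4d$, and it is bounded by 2. By symmetry,
$$P(z)-u(z)=E[\max(\xi-|z|,0)].$$
So $0\le P-u\le\sqrt v$. Also $u\cdot(P-u)\le v/4$, because $4|z|(\xi-|z|)\le\xi^2$. For $y\ge0$ we get
$$\begin{aligned}2(y-p)(u-P)&\le2p(P-u)\\&=2(p-u)(P-u)+2u\cdot(P-u)\\&\le(p-u)^2+2v.\end{aligned}$$
Thus $P_p=P$ is a $(4d,\,2^{O(d)},\,O(1/d^2))$-contact family. Take $d=\Theta(1/\sqrt\epsilon)$. □
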